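# A Short Proof of the Identification of Subsequential Functions by State Merging

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm OSTIA of Oncina, García and Vidal learns a subsequential transducer by merging the states of a tree of examples. Its analysis is delicate because merges move output strings from one edge to another. This paper gives a self-contained convergence proof in which a single equation accounts for all these movements. The proof covers every total function, and every partial function that has a representative sample. The original theorem also claims convergence for all other partial functions, and a two-letter example shows that this claim is false. Identification of the whole class from positive data is recovered by running the unchanged algorithm on completions of the sample.

## I. INTRODUCTION

Many Pattern Recognition tasks ask for a string as an answer, and are naturally modeled by transducers. A method that learns such models should at least *identify its target in the limit* [1]: as examples accumulate, its hypotheses should settle on a correct one.

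Oncina, García and Vidal (1993) [2] introduced the *Onward Subsequential Transducer Inference Algorithm* (OSTIA) and stated this property for all subsequential functions. Their argument embeds a part of the initial tree in the canonical transducer, and then maintains an isomorphism between subtransducers. It is a sketch, which explains why wrong merges are rejected but not why correct ones are accepted. The details are left to a report [3] that I have not seen. Oncina and Varó (1996) [4] observed that convergence is not guaranteed for partial functions, and obtained it from negative examples or a description of the domain. Later accounts state the theorem for total functions only [5]. Mendoza-Drosik (2020) [6], working with a nondeterministic extension, treats the movement of outputs through four cases, according to the depths of the edges involved.

In this paper each state is given a *lead*, the output that it has produced ahead of the canonical transducer. One equation relates the leads at the two ends of an edge. It holds in the initial tree by cancellation, and it survives each step of a correct merge by taking a longest common prefix. It shows both that correct merges succeed and that the final outputs are right. No embedding theorem, uniqueness theorem or preservation of the onward form is needed.

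The plan of an induction driven by a representative sample is that of [2], and of [7] for automata. The canonical transducer is classical, and the equation has the form of Choffrut's morphisms of transducers [8]. The contribution here is its use, with explicit leads, as an invariant of the innermost loop of OSTIA.

Section V proves the theorem for total functions. For partial functions, Theorem 3 of [2] is false if OSTIA is applied directly to the data. Section VI shows this, and then proves the stated conclusion for all subsequential functions with the data completed beforehand.

## II. BACKGROUND AND NOTATION

Let $X$ and $Y$ be finite alphabets, $\#\notin X$ an end marker, and $\lambda$ the empty string. We write $Pr(L)$ for the set of prefixes of the strings of $L$, $lcp$ for the longest common prefix, and $u^{-1}(uv)=v$. The $lcp$ of a nonempty set is the $lcp$ of two of its members, possibly equal. Input strings are ordered by length, and alphabetically within each length.

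A *transducer* has finitely many states, one of them initial, and finitely many *edges* $(r,a,v,s)$. Such an edge goes from $r$ to $s$, reads $a\in X\cup\{\#\}$ and writes $v\in Y^*$. The transducer is *deterministic* if no two edges share both $r$ and $a$. Its paths from the initial state then realize a partial function $t:X^*\#\to Y^*$. Such functions are called *subsequential*, and *total* if $Dom(t)=X^*\#$. As in [2], the empty input has empty output: $t(\#)=\lambda$.

A *sample* $T$ is a finite partial function from $X^*\#$ to $Y^*$. A transducer is *consistent* with $T$ if every pair of $T$ labels a path from the initial state. A *positive presentation* of $t$ is an infinite list of pairs of $t$ in which every pair occurs. A learner *identifies $t$ in the limit* if, on every positive presentation, its hypotheses are eventually one fixed deterministic transducer that agrees with $t$ on $Dom(t)$.

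## III. THE CANONICAL TRANSDUCER AND THE ONWARD TREE

Let $t$ be subsequential and $P=Pr(Dom(t))$. For $u\in P$ put

$$f(u)=lcp\{t(x)\mid x\in Dom(t),\ u\text{ is a prefix of }x\}.$$

The *tail* of $u\in P\cap X^*$ is the partial function $t_u(w)=f(u)^{-1}t(uw)$. There are finitely many tails. Indeed, if $u$ takes a deterministic transducer for $t$ to the state $r$, then $t_u$ is the function realized from $r$, with the $lcp$ of its values removed.

For $ua\in P$, let $y(u,a)=f(u)^{-1}f(ua)$. The tail $t_u$ determines whether $ua\in P$. It also determines $y(u,a)$, which is the $lcp$ of its values on strings beginning with $a$. For $a\in X$ it therefore determines $t_{ua}(w)=y(u,a)^{-1}t_u(aw)$.

Let $[u]$ be the least string with the same tail as $u$, and put $[x]=\lambda$ for $x\in Dom(t)$. For $ua\in P$ we have just seen that

$$y([u],a)=y(u,a),\qquad [[u]a]=[ua]. \tag{1}$$

The *short prefixes* and the *kernel* are the finite sets

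$$SP=\{u\in P\mid [u]=u\},\qquad K=\{\lambda\}\cup(SP\,X\cap P).$$

If $ua\in SP$, then $ua=[[u]a]\le [u]a\le ua$, so $u\in SP$. Hence $SP$ is closed under prefixes and $SP\subseteq K$.

The *canonical transducer* $\tau(t)$ has states $SP$, initial state $\lambda$, and edges $(u,a,y(u,a),[ua])$ for $u\in SP$ and $ua\in P$. By (1), an input $u\in P$ takes it to $[u]$ with output $f(u)$, and other prefixes of strings in $X^*\#$ have no path. Thus it realizes $t$.

For a sample $T$, let $P_T=Pr(Dom(T))\cup\{\lambda\}$. Define $g$ on $P_T$ from $T$ as $f$ was defined from $t$, except that $g(\lambda)=\lambda$. The *onward tree* of $T$ has states $P_T$, initial state $\lambda$, and edges $(u,a,g(u)^{-1}g(ua),ua)$. It is deterministic and consistent with $T$.

## IV. THE LEARNING ALGORITHM

OSTIA starts with $\tau$ equal to the onward tree. To *merge* a state into a smaller one is to replace it by the smaller one in all edges.

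The algorithm performs a *round* for each surviving state $q\ne\lambda$, in increasing order. During this round the states less than $q$ are called *old*, and the others *new*. The following *trial* is run for the old states $p$, in increasing order. A failed trial is undone, and a successful one ends the round.

1. Merge $q$ into $p$.
2. While there is a *conflict*, that is, two distinct edges $(r,a,v,s)$ and $(r,a,w,s')$ with $s\le s'$, choose one and do the following.
   - *Test.* Fail if $a=\#$ and $v\ne w$, or if $s$ is old and $v$ is not a prefix of $w$.
   - *Fold.* Write $v=z\alpha$ and $w=z\beta$, with $z=lcp(v,w)$. Give both edges the output $z$. Prepend $\alpha$ to the outputs of the edges leaving $s$, and $\beta$ to those leaving $s'$. Merge $s'$ into $s$.
3. Succeed.

Every fold deletes a state, so the algorithm terminates.

We regard a state as the set of strings of $P_T$ merged into it, named by its least member. Since the underlying graph changes only by merges, at all times

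$$\tau\text{ has an }a\text{-edge from }r\text{ to }s\iff ua\in s\text{ for some }u\in r. \tag{2}$$

**Lemma 1.** For every sample $T$:

a) Each new state is entered by exactly one edge, which comes from a smaller state. Edges that leave new states enter new states.

b) In every conflict, $s'$ is new and $s<s'$.

c) No step of a trial alters an existing edge between old states.

d) $\tau$ is always consistent with $T$, and is deterministic between trials.

*Proof.* We use induction on the steps, starting from the tree. Step 1 redirects the only edge entering $q$, and gives the edges leaving $q$ a smaller source. It preserves (a) and consistency, and creates no conflict among the edges between old states.

In a conflict, if $s'$ were old, then $s$ and $r$ would be old too, which has just been excluded. So $s'$ is new, and $s\ne s'$ by (a).

If the test is passed, then $\alpha=\lambda$ when $s$ is old, and $\alpha=\beta=\lambda$ when $a=\#$. Thus a nonempty string is moved only across a new state, from its only entering edge, and that edge does not read $\#$. Every path from $\lambda$ whose input ends in $\#$ therefore keeps its output. The merge then makes the two edges one, and gives the edges leaving $s'$ a smaller source. This preserves (a) and the set of edges between old states.

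Finally, if $q$ survives its round and becomes old, (a) persists because the edge entering $q$ comes from an old state. □

## V. IDENTIFICATION OF TOTAL FUNCTIONS IN THE LIMIT

Fix a subsequential function $t$, not necessarily total, and a sample $T\subseteq t$. Then $f(u)$ is a prefix of $g(u)$ for all $u\in P_T$.

**Definition 1.** $T$ is *representative* of $t$ if:

- (R1) $K\subseteq P_T$, and $g(u)=f(u)$ for all $u\in K$.
- (R2) For $p\in SP$ and $u\in K$ with $[u]\ne p$, there is $w$ such that $pw,uw\in Dom(T)$ and $t_p(w)\ne t_u(w)$.
- (R3) $Dom(T)$ contains every $p\#\in Dom(t)$ with $p\in SP$.

The conditions of [2, Definition 3] imply (R1) and (R2). Example 1 below shows why (R3) has been added.

**Definition 2.** The *lead* of a state $s$ of $\tau$ is

$$e(s)=lcp\{f(u)^{-1}g(u)\mid u\in s\}.$$

We call $\tau$ *aligned* if $[u]=[s]$ whenever $u\in s$, and for each edge $(r,a,v,s)$ of $\tau$ there is an edge $([r],a,y,[s])$ of $\tau(t)$ such that

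$$e(r)\,v=y\,e(s). \tag{3}$$

The onward tree is aligned: for the edge from $u$ to $ua$, take $y=y(u,a)$ by (1), and both sides of (3) equal $f(u)^{-1}g(ua)$.

A state has empty lead as soon as it contains a string on which $f$ and $g$ agree. By (2), this applies to every state entered by a $\#$-edge. Under (R1), it applies to every state containing a string of $K$.

**Lemma 2.** Suppose that, at the start of the round of $q$, $\tau$ is aligned and all states $s\le q$ have empty lead. If $p$ is old and $[p]=[q]$, then the trial of $p$ succeeds and leaves $\tau$ aligned.

*Proof.* Step 1 preserves alignment, since $[p]=[q]$ and $e(p)=e(q)=\lambda$. Old states only gain strings, so their leads remain empty.

Consider a conflict in an aligned $\tau$. As $\tau(t)$ is deterministic, $[s]=[s']$ and, for one and the same $y$,

$$e(r)\,v=y\,e(s),\qquad e(r)\,w=y\,e(s').$$

If $s$ is old, then $e(s)=\lambda$, so $v$ is a prefix of $w$. If $a=\#$, then $e(s)=e(s')=\lambda$, so $v=w$. The test is therefore passed.

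The merged state has lead $c=lcp(e(s),e(s'))$. Taking the $lcp$ of the two equations, and then substituting back into each, gives

$$e(r)\,z=y\,c,\qquad e(s)=c\,\alpha,\qquad e(s')=c\,\beta.$$

The first equality is (3) for the merged edge. The other two say that the left side of (3) is unchanged for the edges that left $s$ and $s'$. By Lemma 1, we have $r\neq s'$ and no further edge enters $s'$. Likewise, $r=s$ or a further edge entering $s$ is possible only if $s$ is old, and then its lead has not changed. So $\tau$ remains aligned. □

**Theorem 1.** If $T$ satisfies (R1) and (R2), then OSTIA returns $\tau(t)$, possibly without some of its $\#$-edges. If $T$ is representative, it returns exactly $\tau(t)$.

*Proof.* We show that, between rounds, $\tau$ is aligned and its old states are short prefixes. This holds initially. While it holds, every short prefix $u$ names a state, because $u\in s$ gives $s\le u=[u]=[s]\le s$. These states have empty lead, so by (3) the edges between them are edges of $\tau(t)$.

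Let $(r,a,v,q)$ be the edge entering $q$, so that $r$ is old. If $a=\#$, then $e(q)=\lambda$ and $[q]=\lambda$, and Lemma 2 applies to the very first trial.

Otherwise $ra\in K$ by alignment, and $ra\in q$ by (R1), (2) and determinism. Hence $e(q)=\lambda$, $[q]=[ra]$ and $v=y(r,a)$.

Suppose the trial of some $p$ succeeds. All prefixes of $p$ and $r$ are old states. So after Step 1 the inputs $p$ and $ra$ both reach the state $p$ along edges between old states, with outputs $f(p)$ and $f(ra)$. By Lemma 1 these edges persist, and the result is deterministic and consistent with $T$. Thus, whenever $pw,\,raw\in Dom(T)$, both $t_p(w)$ and $t_{ra}(w)$ equal the output produced on $w$ from the state $p$. By (R2), $p=[q]$.

Consequently, if $[q]=q$, all trials fail and the short prefix $q$ becomes old. If $[q]<q$, the trial of the old state $[q]$ is reached, and Lemma 2 applies. This completes the induction.

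At the end the states are exactly $SP$, and all edges belong to $\tau(t)$. By (2), the $a$-edge of $\tau(t)$ leaving $u$ is present whenever $ua\in P_T$. This is ensured by (R1) for $a\in X$, and by (R3) for $a=\#$. □

**Corollary 1.** OSTIA identifies every total subsequential function $t$ in the limit from positive presentation, and its limit is $\tau(t)$.

*Proof.* Two pairs of $t$ for each $u\in K$ secure (R1). Distinct tails of a total function differ on a common argument, so finitely many more pairs secure (R2) and (R3). The three conditions persist when further pairs of $t$ are added. Hence every presentation eventually yields only representative samples, and Theorem 1 applies. □

*Example 1.* For $\gamma\in\{0,1\}^*$, consider the total function realized by the edges

$$(\lambda,a,0,\lambda),\ (\lambda,b,1,b),\ (b,a,1,\lambda),\ (b,b,0,b),\ (\lambda,\#,\lambda,\lambda),\ (b,\#,\gamma,\lambda).$$

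Its kernel is $\{\lambda,a,b,ba,bb\}$. The sample with inputs $xa\#$, $|x|\le3$, meets the conditions of [2], as the continuations $a\#$ and $ba\#$ of the kernel strings show. Yet this sample does not depend on $\gamma$. Those conditions alone therefore cannot determine the $\#$-edges.

## VI. PARTIAL FUNCTIONS

The possibility of non-convergence was pointed out in [4], and no priority is claimed for it. In the following instance, no choice of training data helps.

**Theorem 2.** Let $X=\{a,b\}$ with $a<b$, and let $t$ be defined only by

$$t(b^{2n}\#)=0^{2n},\qquad t(ab^{2n+1}\#)=\lambda\qquad(n\ge0).$$

Then $t$ is subsequential, but for no sample $T\subseteq t$ does the output of OSTIA agree with $t$ on $Dom(t)$.

*Proof.* A transducer for $t$ need only remember the first letter and the parity of the number of $b$'s.

If no input of $T$ begins with $a$, the output of OSTIA has no $a$-edge, and we are done. Otherwise the tree has the edge $(\lambda,a,\lambda,a)$. The only round that can precede that of $a$ merges the leaf $\#$ into $\lambda$.

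The trial that merges $a$ into $\lambda$ then folds $ab^i$ with $b^i$, for those $i\ge1$ for which both exist. All these states are new. No two $\#$-edges conflict, since $b^i$ can have one only for even $i$, and $ab^i$ only for odd $i$. So the trial succeeds, and by Lemma 1(c) the final transducer has the loop $(\lambda,a,\lambda,\lambda)$.

Suppose this transducer agrees with $t$. Because of the loop, it maps $b^{2n+1}\#$ to $\lambda$, so it writes nothing while reading $b^{2n}$. Then $0^{2n}$ is the output of a single $\#$-edge, for every $n$. This is impossible with finitely many edges. □

The remedy is to supply values for the missing inputs. For $k\ge1$, let the *completion* $C_k(T)$ be the sample that maps each $x\in X^*\#$ with $|x|\le k$ to $g(u)$, where $u$ is the longest prefix of $x$ in $P_T$. It is computed from $T$ alone.

**Theorem 3.** Consider the learner that returns $OSTIA(C_k(T))$ for the least $k$ such that this transducer is consistent with $T$. It identifies every subsequential function, total or partial, in the limit from positive presentation.

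*Proof.* Such a $k$ exists by Lemma 1(d), since $T\subseteq C_k(T)$ for large $k$.

Let $\bar t(x)=f(u)$, where $u$ is the longest prefix of $x$ in $P$. This total function extends $t$. It is subsequential: add a sink state to $\tau(t)$, and let all missing edges enter the sink with empty output.

Fix $k$. From some point of the presentation on, every $u\in P$ with $|u|\le k$ lies in $P_T$ and has $g(u)=f(u)$. From then on $C_k(T)$ is the restriction of $\bar t$ to inputs of length at most $k$, and OSTIA returns a fixed transducer $H_k$.

For large $k$, this restriction is representative of $\bar t$, so $H_k=\tau(\bar t)$. Hence there is a least $m$ such that $H_m$ agrees with $t$ on $Dom(t)$. Each $H_k$ with $k<m$ fails on some pair of $t$, and these finitely many pairs are eventually presented. The learner therefore converges to $H_m$. □

## VII. DISCUSSION AND CONCLUSION

The convergence of OSTIA rests on equation (3). A finite sample may cause output to be written too early, and the lead measures by how much. During a correct merge, each fold replaces two leads by their longest common prefix. Kernel states and end-of-input states have no lead to give up, so the test cannot fail.

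Totality serves only to guarantee (R2). Without it, tails with disjoint domains may be merged although no subsequential function extends their union, as happens in Theorem 2. Completion removes this obstacle without negative examples or knowledge of the domain. The search over $k$ follows Gold's identification by enumeration [1], and no polynomial bound is claimed for it.
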